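# Porter–Thomas Statistics in Ground States of Gapped Spin Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Closeness of the histogram of output probabilities to the Porter–Thomas law has been proposed as a certificate that a ground state is classically hard to sample. We study what this closeness can certify in one dimension. We construct uniformly gapped $n$-qubit chains, with site-dependent interactions on four consecutive qubits, whose unique ground states have bond dimension two and are classically samplable. Their histograms lie within Kolmogorov distance $\exp(-\Omega(n^{1/3}))$ of the Porter–Thomas law. In contrast, for a fixed translation-invariant finite-range interaction with a unique, uniformly gapped ground state on all large rings, we prove that the distance stays bounded away from zero. The histogram either collapses to zero or converges along a subsequence to the law of $|\mathrm{Tr}\,U|^2$, with $U$ Haar distributed on a compact matrix group. Among such chains with half-chain entropy at most $S$, the optimal limit superior of the distance is $\exp(-(1+o(1))Se^S)$ as $S\to\infty$.

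## 1 Introduction

The output probabilities of a large Haar-random state, rescaled to have mean one, follow the exponential or Porter–Thomas (PT) law. This law is a common diagnostic in random circuit sampling [2]. The usual random constructions reach it only with resources that grow with the number of qubits $n$. Random one-dimensional circuits need logarithmic depth even to anticoncentrate [4], and random matrix product states need a bond dimension that grows as a power of $n$ [5].

Wu, Wu, Wang and Yuan [1] brought the PT law into quantum phase recognition. Their classical hardness results rest on a conjecture about the output probabilities of ground states. To check that conjecture for a given Hamiltonian, their Theorem 4 asserts that a ground state within distance $1/n$ of the PT law is hard to sample. They apply this test to small Ising and Hubbard models. Two questions arise. (1) Is the test valid for gapped local Hamiltonians, perhaps with a stricter threshold? (2) How close to the PT law can a translation-invariant gapped ground state come?

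We answer the first question negatively for all thresholds down to $\exp(-cn^{1/3})$, for an absolute constant $c>0$. The counterexample is a frustration-free chain with site-dependent couplings, a constant gap and bond dimension two.

We answer the second question for rings with a fixed finite-range interaction and a unique gapped ground state. Their distance to the PT law never tends to zero. The least half-chain entropy that allows the distance to stay below $\epsilon$ on all large rings is

$$\ln\ln(1/\epsilon)-\ln\ln\ln(1/\epsilon)+o(1)\qquad(\epsilon\to0).$$

The lower bound assumes neither frustration-freeness nor a finite bond dimension.

Sec. 2 defines the test, and Sec. 3 gives the counterexample. Sec. 4 describes the histograms of translation-invariant chains, Sec. 5 gives the sharp entropy law, and Sec. 6 concludes. The appendices contain a comparison with earlier work and the proofs.

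## 2 Preliminaries

For an $n$-qubit state $\psi$, let $Y_\psi=2^n|\langle x|\psi\rangle|^2$, with $x$ uniform in $\{0,1\}^n$. The law of $Y_\psi$ is the *histogram* of $\psi$. Its Kolmogorov distance to the PT law is $d(\psi)=d(Y_\psi)$, where

$$d(Y)=\sup_{y\ge0}\big|\Pr(Y>y)-e^{-y}\big|.$$

Since $e^{-y}$ is 1-Lipschitz, $d$ is continuous under convergence in law. By Markov's inequality, every coupling satisfies

$$|d(Y)-d(Y')|\le 2\sqrt{\mathbb E|Y-Y'|}.\tag{1}$$

**Task 1 (PT test, after [1, Theorem 4]).** *Given a Hamiltonian with ground state $\psi$ and a threshold $\epsilon$, accept if $d(\psi)\le\epsilon$.*

Ref. [1] takes $\epsilon=1/n$ and uses the trace distance. We read its hypothesis, as its numerical application does, as a comparison of the histogram with the PT law. A finite histogram must be binned for that comparison. With any $J$ intervals as bins, the trace distance is at most $J\,d(\psi)$. Closeness to a specified random state, string by string, would be a different hypothesis, which we do not address.

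**Definition 1 (Gapped ring family).** *Let $h$ be a Hermitian operator on $R+1$ consecutive qubits, and let $H_n$ be the sum of its translates on a ring of $n$ qubits. We call $(H_n)$ a gapped ring family if, for some $\Delta>0$ and all large $n$, $H_n$ has a unique ground state $\psi_n$ and spectral gap at least $\Delta$.*

The local marginals of $\psi_n$ converge to a state $\omega$ of the infinite chain (Lemma 3). The *half-chain entropy* $S$ is the entanglement entropy of $\omega$ across one cut, in nats.

## 3 Classical simulation of Porter–Thomas ground states

### 3.1 Express random variables by ground states

Let $\tau$ be the position of the first 1 in a sequence of fair bits. Call a random variable *admissible* if it has the law of $f(\tau)$, where $f\ge0$ and

$$f(t)-f(t+1)\le\tfrac12\ln2\quad\text{for all }t\ge1.$$

We use two kinds. The first is $s(\tau-1)$ with $s\ge0$. The second is a *coin with jump* $s\in[0,\frac12\ln2]$, which equals $s$ with an arbitrary probability $p$ and is zero otherwise. For a coin, take $f(t)$ to be $s$ times the $t$-th binary digit of $p$, following Knuth and Yao [16].

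**Lemma 1.** *For every such $f$ and every $L\ge2$, there is a frustration-free Hamiltonian on $2L$ qubits with a unique ground state $\psi$ and gap at least $1/40$, such that $Y_\psi$ has the law of a constant multiple of $e^{-f(\tau)}\mathbf 1[\tau\le L]$. It has $O(1)$ terms per site, each of norm at most 2 and acting on at most four consecutive qubits. The state has Schmidt rank at most two across every cut. Given the couplings, it can be sampled with $O(L)$ arithmetic operations and biased coin tosses.*

### 3.2 Classical simulation results

Tensor products multiply the variables $Y_\psi$ independently. It therefore suffices to approximate the logarithm of an exponential variable by a short independent sum.

**Lemma 2.** *Let $K$ be a large integer and $N=\lceil e^{K/100}\rceil$. There are a sum $X'$ of $O(K^2)$ independent admissible variables, a number $0<\nu\le N$, and a coupling to a standard exponential variable $\zeta$, such that $\mathbb E|\nu e^{-X'}-\zeta|\le2/N$.*

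**Theorem 1.** *There is $c>0$ such that, for all large $n$, some frustration-free Hamiltonian on an open chain of $n$ qubits has the following properties.*

1. *It has $O(1)$ terms per site, each of norm at most 2 and acting on at most four consecutive qubits. The terms depend on the site and on $n$.*
2. *Its ground state $\psi$ is unique and has bond dimension at most two. The gap is at least $1/40$.*
3. *Given the couplings, $|\langle x|\psi\rangle|^2$ can be sampled exactly with $O(n)$ arithmetic operations and biased coin tosses.*
4. *$d(\psi)\le\exp(-cn^{1/3})$.*

These states pass the test at every inverse-polynomial threshold, with any polynomial number of bins. Thus Theorem 4 of [1], read as a histogram test, is false. It remains false if one adds a constant gap, geometric locality and frustration-freeness.

## 4 Translation-invariant ground states

A fixed translation-invariant interaction behaves differently.

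**Theorem 2.** *For every gapped ring family with half-chain entropy $S$, exactly one of the following holds.*

1. *$Y_{\psi_n}\to0$ in probability, and hence $d(\psi_n)\to1$.*
2. *There are an integer $1\le r\le e^S$ and a closed subgroup $G\subseteq U(r)$ with two properties. First, $\Pr(Y_{\psi_n}>r^2+s)\to0$ for every $s>0$, so $\liminf_n d(\psi_n)\ge e^{-r^2}$. Second, along a subsequence, $Y_{\psi_n}$ converges in law to $|\mathrm{Tr}\,U|^2$, with $U$ Haar distributed on $G$.*

*Case 2 occurs exactly when all finite computational-basis marginals of $\omega$ are uniform.*

In case 2, measuring a long interval leaves its two sides nearly maximally entangled, with a fixed rank $r$. The outcomes rotate this $r$-dimensional space unitarily. The amplitude on the ring is then close to the trace of the total rotation.

*Remark.* The subsequence is needed. For the cluster Hamiltonian $-\sum_iX_{i-1}Z_iX_{i+1}$, the nonzero value of $Y_{\psi_n}$ is 4 on even rings and 2 on odd rings.

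The gap also cannot be replaced by an area law. For $n$ divisible by 4, the state $n^{-1/2}\sum_j \mathrm i^jZ_j|+\rangle^{\otimes n}$ is translation invariant up to a phase and has Schmidt rank two. Its histogram tends to the PT law by the central limit theorem.

## 5 The Power of the Porter–Thomas Test

Let $D(S)$ be the infimum of $\limsup_n d(\psi_n)$ over all gapped ring families with half-chain entropy at most $S$. The range and the gap may depend on the family.

**Theorem 3.** *Let $r=\lfloor e^S\rfloor\ge66$ and $k=r+1$. Then*

$$\frac1{2(2k\ln 4k)^{k}}\ \le\ D(S)\ \le\ \frac{19\,r^{1/4}\sqrt{\ln r}}{k!}.$$

*In particular, $D(S)=\exp(-(1+o(1))Se^S)$ as $S\to\infty$. The upper bound is achieved by translation-invariant matrix product states of bond dimension $r$.*

Inverting this estimate gives the formula in Sec. 1. So passing the test on all large rings does certify entanglement, but only a doubly logarithmic amount. For example, bond dimension 66 already gives $d(\psi_n)<10^{-92}$ for all large $n$, and states of fixed bond dimension are classically samplable.

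## 6 Conclusion

A Porter–Thomas histogram does not certify sampling hardness for gapped local Hamiltonians, even at stretched-exponential precision. Gapped ring families eventually fail the test at every vanishing threshold, and Theorem 3 gives the entropy needed to pass at a fixed one. These results concern the test of [1]. They do not refute the conjecture that some ground states are hard to sample.

We do not know whether the exponent $1/3$ in Theorem 1 is optimal. Our translation-invariant results give no rate of convergence in $n$, and they do not cover higher dimensions.

## Appendix A. Comparison to related works

Bouland et al. [3] already cautioned that the shape of a histogram is not a signature of quantum hardness. Without a local Hamiltonian, examples are easy. If $U_1,U_2$ are independent and uniform on $[0,1]$, the distribution of $\lfloor2^nU_1U_2\rfloor$ has distance at most $2^{-n}$. The content of Theorem 1 is that a strictly local gapped chain of bond dimension two can pass the test.

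| States | Resource | Behavior |
|---|---|---|
| Random 1D circuits [4] | Depth $\Theta(\log n)$ | Anticoncentration |
| Random matrix product states [5] | Bond dimension $\mathrm{poly}(n)$ | PT law |
| Gaussian-augmented states [6] | Bond dimension $O(\epsilon^{-1/2})$ and a fermionic Gaussian unitary | Anticoncentration error $\epsilon$ |
| Theorem 1 | Bond dimension 2, constant gap | Distance $e^{-\Omega(n^{1/3})}$ |
| Theorem 3 | Gapped ring family, entropy $S$ | Optimal limit superior $e^{-(1+o(1))Se^S}$ |

The elementary first case of Theorem 2 agrees with the multifractality found in specific chains [7]. The martingale in Lemma 4 adapts the theory of dark subspaces of finite-dimensional quantum trajectories [8, 9]. Related unitary structures govern localizable entanglement in matrix product states [10]. The group in Lemma 6 is analogous to the Mackey–Zimmer range of a cocycle [23].

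Matrix product states with unitary matrices appear in [11]. The very fast convergence of Haar traces to a Gaussian is due to Johansson [12], and we use its sharp form [13]. Lemma 1 uses a biased version of Kitaev's unary clock [15]. The polynomials in Lemma 2 are, up to normalization, Carlitz's $q$-Eulerian polynomials. Their real-rootedness is known [17], and we include a proof that also gives the root separation we need.

## Appendix B. Proof of theorems

### B.1 Proof of Lemma 1

Group the qubits into $L$ cells of two. The cell states

$$\mathsf a=|-\rangle|0\rangle,\qquad \mathsf b=|-\rangle|1\rangle,\qquad \mathsf c=|+\rangle|+\rangle$$

are orthonormal. Put $|t\rangle=\mathsf a^{t-1}\mathsf b\,\mathsf c^{L-t}$ for $1\le t\le L$.

On each neighboring pair of cells, place the projection onto the complement of $\mathrm{span}\{\mathsf{aa},\mathsf{ab},\mathsf{bc},\mathsf{cc}\}$. Likewise penalize the first cell outside $\mathrm{span}\{\mathsf a,\mathsf b\}$ and the last outside $\mathrm{span}\{\mathsf b,\mathsf c\}$. These projections commute, and their common kernel is spanned by the $|t\rangle$.

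On cells $t,t+1$, add the term $|u_t\rangle\langle u_t|$, where

$$u_t=\mathsf{ab}-\gamma_t\,\mathsf{bc},\qquad \gamma_t=\big(\tfrac12e^{f(t)-f(t+1)}\big)^{1/2}\le2^{-1/4}.$$

The span of the $|t\rangle$ is invariant, and the Hamiltonian is at least 1 on its complement. On the span it equals $D^\dagger D$, where $D:\mathbb C^L\to\mathbb C^{L-1}$ is given by $(Dv)_t=v_{t+1}-\gamma_tv_t$. Since $\|D^\dagger w\|\ge(1-2^{-1/4})\|w\|$, the kernel is one-dimensional and the gap is at least $(1-2^{-1/4})^2>1/40$. The ground state is $\sum_tv_t|t\rangle$ with $v_t^2\propto2^{-t}e^{-f(t)}$.

A string $x$ overlaps $|t\rangle$ only if the first 1 among the second bits of its cells occurs in cell $t$. The squared overlap is then $2^{t-2L}$. Hence $Y_\psi=2^tv_t^2\propto e^{-f(t)}$ on such strings, and $Y_\psi=0$ if all second bits vanish.

To sample, draw $t$ with probability $v_t^2$. Set the first $t$ second bits to $0^{t-1}1$, and choose all other bits uniformly.

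For a cut after cell $i$, the terms with $t\le i$ sum to a product vector, and so do those with $t>i$. For a cut inside cell $i$, use $t<i$ and $t\ge i$. The Schmidt rank is therefore at most two. ∎

### B.2 Proof of Lemma 2

Let $\zeta_k$ be independent standard exponentials, and put

$$X=X_1+Z,\qquad X_1=\sum_{k=1}^K\frac{\zeta_k}k,\qquad Z=\sum_{k=K+1}^N\frac{\zeta_k}k.$$

By Rényi's representation of order statistics, $X$ is distributed as the maximum of $N$ standard exponentials. So $e^{-X}$ is distributed as the minimum of $N$ uniform variables, and we may write $e^{-X}=1-e^{-\zeta/N}$. This gives

$$\mathbb E|Ne^{-X}-\zeta|\le\mathbb E\zeta^2/(2N)=1/N.\tag{2}$$

The same representation shows that $Z$ has density $p(x)\propto e^{-(K+1)x}(1-e^{-x})^m$ on $x>0$, where $m=N-K-1$.

**Step 1: move $Z$ to a lattice.** Let $Z'$ be independent of $X_1$, with $\Pr(Z'=j/K)\propto p(j/K)$ for integers $j\ge1$. Let $\varphi$ be the characteristic function of $Z$, and put $\theta=K^{-1}\sum_jp(j/K)$. Poisson summation gives

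$$\theta\,\mathbb Ee^{\mathrm itZ'}=\sum_{l\in\mathbb Z}\varphi(t+2\pi Kl).$$

For large $K$ we have $N\ge2K$. The characteristic functions of $X_1$ and $Z$ are then both bounded in modulus by $b(t)=(1+t^2/4K^2)^{-K/2}$. One of $|t|$ and $|t+2\pi Kl|$ is at least $\pi K|l|$, so

$$\sum_{l\ne0}\int b(t)\,b(t+2\pi Kl)\,dt\le2\sum_{l\ne0}b(\pi Kl)\int b=O(K3^{-K/2}).$$

Also $|\theta-1|=O(3^{-K/2})$, and the density of $X$ is at most 1. By Fourier inversion, the densities of $X$ and $X_1+Z'$ differ uniformly by $O(K3^{-K/2})$. Since $\Pr(X>2K)\le Ne^{-2K}$, their total variation distance is at most $e^{-K/2}$ for large $K$.

**Step 2: factor $Z'$ into coins.** Put $q=e^{-1/K}$. For every $m\ge1$, the binomial theorem gives

$$F_m(t):=\sum_{j\ge0}(1-q^j)^mt^j=\frac{P_m(t)}{\prod_{i=0}^m(1-q^it)},\qquad\deg P_m\le m,\quad P_m(0)=0.$$

We claim that the other roots of $P_m$ are $-e^{u_1},\dots,-e^{u_{m-1}}$, with $u_{i+1}-u_i>1/K$.

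The function $\Phi_m(u)=F_m(-e^u)$ vanishes at $\pm\infty$ and satisfies

$$\Phi_{m+1}(u)=\Phi_m(u)-\Phi_m(u-1/K).$$

The claim is trivial for $m=1$. For $m=2$, the sum $\sum_{j\in\mathbb Z}\Phi_2(j/K)$ telescopes to zero, so $\Phi_2$ has a zero.

Assume the claim for some $m\ge2$. Then $\Phi_{m+1}(u_i)$ and $\Phi_{m+1}(u_i+1/K)$ both have the sign of $\Phi_m$ just to the right of $u_i$. These signs alternate, giving a zero in each interval $(u_i+1/K,u_{i+1})$. The sums

$$\sum_{j\ge0}\Phi_{m+1}(u_1-j/K),\qquad\sum_{j\ge1}\Phi_{m+1}(u_{m-1}+j/K)$$

telescope to zero and have nonzero first terms. Hence there is also a zero below $u_1$ and one above $u_{m-1}+1/K$. These $m$ zeros have the required separation. Together with $t=0$, they account for all roots of $P_{m+1}$, which proves the claim.

Return to $m=N-K-1$. The generating function of $KZ'$ is proportional to $F_m(q^{K+1}z)$. Using $(1-w)^{-1}=\prod_{l\ge0}(1+w^{2^l})$, it is proportional to

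$$z\prod_{i=1}^{m-1}\big(1+q^{K+1}e^{-u_i}z\big)\prod_{k=K+1}^N\ \prod_{l\ge0}\big(1+q^{k2^l}z^{2^l}\big).$$

Thus $Z'-1/K$ is a sum of two families of independent coins. The first has jumps $1/K$ and log-odds separated by more than $1/K$. The second has jumps $2^l/K$ and odds $q^{k2^l}$.

**Step 3: truncate.** Keep the coins whose log-odds lie in $[-K/3,K/3]$. Freeze every other coin at its likelier value.

In the first family, $O(K^2)$ coins are kept. Freezing changes the sum with probability $O(Ke^{-K/3})$.

In the second family, a coin is kept exactly when $k2^l\le K^2/3$. So $O(K^2)$ coins are kept, each with jump below $1/3<\frac12\ln2$. Freezing changes the sum with probability at most

$$\sum_{v>K^2/3}ve^{-v/K}=O(K^3e^{-K/3}).$$

It remains to treat $X_1$. The density of $\zeta_k/\ln2$ is proportional to $2^{-y}$. Its integer part therefore has the law of $\tau-1$, and this integer part and the fractional binary digits are mutually independent. Keeping $K$ fractional digits approximates $\zeta_k/k$ within $2^{-K}$ by a sum of $K+1$ admissible variables.

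Let $X'$ be the sum of all retained variables. Let $\beta\ge0$ be $1/K$ plus the frozen values. We have a coupling in which $|X'+\beta-X|\le K2^{-K}$, except with probability at most $e^{-K/4}$. Both $X'+\beta$ and $X$ are nonnegative. With $\nu=Ne^{-\beta}$, it follows that

$$\mathbb E|\nu e^{-X'}-Ne^{-X}|\le N(e^{-K/4}+K2^{-K})\le1/N.$$

Combining this with (2) proves the lemma. ∎

### B.3 Proof of Theorem 1

Apply Lemma 1 with $L=K$ to each summand of $X'$, and place the chains side by side. This uses $O(K^3)$ qubits, so we may take $K=\Theta(n^{1/3})$. Pin all unused qubits to $|+\rangle$. Properties 1–3 follow from Lemma 1.

Let $Y^*$ equal $\nu e^{-X'}$ if every underlying $\tau$ is at most $K$, and zero otherwise. Then

$$\mathbb E|Y^*-\zeta|\le2/N+O(NK^22^{-K})\le3/N.$$

The histogram of $\psi$ is the law of $Y^*/\mathbb EY^*$. This normalization costs $|1-\mathbb EY^*|\le3/N$ in $L^1$. By (1), $d(\psi)\le2\sqrt{6/N}$, which gives property 4. ∎

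### B.4 Proof of Theorem 2

We use three known facts about a gapped ring family. The positive constants $C,c$ depend only on the family and may change from line to line.

- **Clustering** [18]. Operators of norm at most one on two intervals at distance at least $m$ have connected correlation at most $Ce^{-cm}$ in $\psi_n$, whatever the lengths of the intervals.
- **Area law** ([19]; [20, Theorem 1]). For every interval and every $D$, all but $CD^{-c}$ of the weight of its reduced state lies in a subspace of dimension at most $D$.
- **Split property** [21, 22]. Every subsequential local limit $\omega$ of $\psi_n$ is pure. Its GNS space factors as $\mathcal L\otimes\mathcal R$, with the left and right half-chains acting irreducibly on the respective factors.

Fix such a limit $\omega$. It is translation invariant.

For intervals $I,J$ at distance at least $m$, compress $I$ to the subspace given by the area law. Apply clustering to its at most $D^2$ matrix units. This gives

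$$\|\rho_{IJ}-\rho_I\otimes\rho_J\|_1\le4\sqrt{CD^{-c}}+CD^2e^{-cm}.$$

Take $D=\lceil e^{cm/4}\rceil$, pass to $\omega$, and let the intervals grow. For two half-chains separated by $m$ sites, we obtain

$$\|\rho_{\rm left,right}-\rho_{\rm left}\otimes\rho_{\rm right}\|_1\le Ce^{-cm}.\tag{3}$$

Identify $\mathcal L\otimes\mathcal R$ with Hilbert–Schmidt matrices, and let $\Lambda$ be the vector representing $\omega$. Its marginals are $\rho_L=\Lambda\Lambda^\dagger$ and $\rho_R$.

Translation invariance gives unitaries $\mathcal L\to\mathcal L\otimes\mathbb C^2$ and $\mathcal R\to\mathbb C^2\otimes\mathcal R$ that split off the site next to the cut. Write them as $v\mapsto2^{-1/2}\sum_sA_sv\otimes|s\rangle$ on columns and $v\mapsto2^{-1/2}\sum_s|s\rangle\otimes vB_s$ on rows. Applied to $\Lambda$, both give a vector representing $\omega$ in the same irreducible representation. After a choice of phase, $A_s\Lambda=\Lambda B_s$.

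For a word $x$, let $A_x$ and $B_x$ be the ordered products, and put $M_x=A_x\Lambda$. All averages over words below are uniform. We have

$$M_{xy}=A_xM_y=M_xB_y,\qquad \mathbb E_sA_s^\dagger A_s=I,\qquad \mathbb E_sB_sB_s^\dagger=I.\tag{4}$$

The vector

$$\Omega_m=2^{-m/2}\sum_{|x|=m}|x\rangle\otimes M_x$$

represents $\omega$ on $\mathcal L\otimes(\mathbb C^2)^{\otimes m}\otimes\mathcal R$. In particular, a word $x$ of length $m$ has probability $2^{-m}\|M_x\|_2^2$.

The histogram is a global quantity, so we first recover the whole ring state from $\omega$.

**Lemma 3.** *There are numbers $\delta_l\to0$ and Hilbert–Schmidt matrices $\Gamma_w$, $w\in\{0,1\}^l$, such that*

$$\mathbb E_w\|\Lambda\Gamma_w\Lambda-M_w\|_2^2\le\delta_l,\qquad \limsup_{n\to\infty}\min_\theta\|e^{\mathrm i\theta}\psi_n-\phi_n\|^2\le\delta_l,$$

*where $\phi_n(wz)=2^{-n/2}\mathrm{Tr}(\Gamma_wM_z)$ for $|z|=n-l$. Moreover, $\psi_n\to\omega$ locally along the full sequence.*

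*Proof.* Let $W$ be a window of $l$ sites. Let $P$ and $Q$ be the $R$ sites before and after it. By (3) and Uhlmann's theorem, there is an isometry $V$ from $W$ into $\mathcal R\otimes\mathcal L$ with

$$\|V\Omega_l-\Omega_0\otimes\Omega_0\|\le\eta:=Ce^{-cl}.\tag{5}$$

Define the gluing channel

$$\mathcal G(X)=V^\dagger XV+\mathrm{Tr}\big((I-VV^\dagger)X\big)\,|0^l\rangle\langle0^l|.$$

Let $\alpha$ and $\beta$ be the marginals of the first and second copies of $\Omega_0$ on $P\mathcal R$ and $\mathcal LQ$, respectively. Since $\mathcal G$ undoes $V$,

$$\|\mathcal G(\alpha\otimes\beta)-\omega_{PWQ}\|_1\le2\eta.\tag{6}$$

Let $E_n$ be the ground energy. The limit $e_0=\lim E_n/n$ exists by approximate subadditivity, and it equals $\omega(h)$. Put $\kappa_l=2\eta(l+R)\|h\|$, so that $\kappa_l\to0$.

*Closing the chain.* Apply $\mathcal G$ to the two outer factors of $\Omega_{n-l}$. This gives a state $\chi_n$ on the ring that agrees with $\omega$ outside $W$. By (3), the input marginal on $P\mathcal R\mathcal LQ$ tends to $\alpha\otimes\beta$. Only $l+R$ terms of $H_n$ meet $W$, so (6) gives

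$$\mathrm{Tr}(\chi_nH_n)\le ne_0+\kappa_l+o(1)\tag{7}$$

as $n\to\infty$ along all integers.

*Opening the ring.* Take $n$ in the subsequence defining $\omega$, and apply $V$ to the window in $\psi_n$. The marginals on $P\mathcal R$ and $\mathcal LQ$ are within $2\eta+o(1)$ of $\alpha$ and $\beta$.

Arrange $k\ge2$ independent copies in a cycle. Use $\mathcal G$ to glue the factor $\mathcal R$ of each copy to the factor $\mathcal L$ of the next. By (6), each resulting marginal on $PWQ$ is within $6\eta+o(1)$ of that of $\psi_n$. All terms away from the windows keep their expectations. Hence

$$E_{kn}\le k\big(E_n+3\kappa_l+o(1)\big),$$

uniformly in $k$. Letting $k\to\infty$ gives $ne_0\le E_n+3\kappa_l+o(1)$. Since $l$ is arbitrary, $E_n\ge ne_0-o(1)$ along this subsequence.

Every subsequence has a locally convergent subsubsequence, to which the same argument applies. Therefore $E_n\ge ne_0-o(1)$ along all integers.

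*Using the gap.* Together with (7), this gives

$$\langle\psi_n|\chi_n|\psi_n\rangle\ge1-\kappa_l/\Delta-o(1).$$

Since $l$ is arbitrary, local convergence along the full sequence follows.

Put $\phi_n=V^\dagger\Omega_{n-l}$. Then $\chi_n\ge|\phi_n\rangle\langle\phi_n|$, and (3) and (5) give $\|\phi_n\|^2\ge1-\eta^2-o(1)$. The second inequality of the lemma follows with $\delta_l=2(\kappa_l/\Delta+\eta^2)$.

Finally, let $\Gamma_w$ be $2^{l/2}$ times the entrywise conjugate of the matrix $V|w\rangle$. Expanding in coordinates gives the stated formula for $\phi_n$, and also

$$V^\dagger(\Omega_0\otimes\Omega_0)=2^{-l/2}\sum_w|w\rangle\otimes\Lambda\Gamma_w\Lambda.$$

By (5), this vector is within $\eta$ of $\Omega_l$. That proves the first inequality. ∎

**Nonuniform marginals.** Suppose a word $w$ has probability different from $2^{-|w|}$ in $\omega$. Its frequency around the ring has variance $O(1/n)$ under the uniform distribution. By clustering, the same holds under the Born distribution. The two limiting means differ.

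Chebyshev's inequality therefore gives sets $\mathcal E_n$ whose uniform probability tends to 1 and whose Born probability $\mathbb E[Y_{\psi_n}\mathbf 1_{\mathcal E_n}]$ tends to 0. This is case 1.

**Uniform marginals.** From now on, assume $\|M_x\|_2=1$ for every word $x$. Put $\sigma(x)=M_xM_x^\dagger$. Let $\xi$ be an infinite sequence of fair bits, and let $T$ be the left shift.

**Lemma 4.** *The states $\sigma(\xi_1\cdots\xi_m)$ converge almost surely in trace norm to a state $\sigma(\xi)$ with mean $\rho_L$. For a deterministic integer $1\le r\le e^S$, the operator $r\sigma(\xi)$ is almost surely a projection of rank $r$.*

*Proof.* By (4), these states form a martingale, so their matrix entries converge almost surely. The limit is positive, has trace at most one and has mean $\rho_L$. Its trace is therefore one almost surely, which implies convergence in trace norm. The same argument applies to $\sigma'(x)=M_x^\dagger M_x$, with letters added on the left.

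The states $\sigma(x)$ and $\sigma'(x)$ have the same decreasing eigenvalue list $\lambda(x)$. This list is 1-Lipschitz from trace norm to $\ell^1$. For independent words $x,y$ of length $m\to\infty$, the two martingales show that $\lambda(xy)$ is close in mean to both $\lambda(x)$ and $\lambda(y)$. Thus two independent copies of the limiting list coincide, and that list is a constant $\lambda$.

Let $r$ be the multiplicity of $\lambda_1$, and put $p=r\lambda_1>0$. Let $\Pi(x)$ and $\Pi'(x)$ be the spectral projections of $\sigma(x)$ and $\sigma'(x)$ above $(\lambda_1+\lambda_{r+1})/2$. They satisfy $\Pi(x)M_x=M_x\Pi'(x)$.

Take independent words $x,y,z$ of length $m\to\infty$. The threshold lies in a gap of the limiting spectrum. Hence $\|\Pi(x)-\Pi(xyz)\|$ and $\|\Pi'(z)-\Pi'(xyz)\|$ tend to zero in probability. It follows that

$$\mathbb E\|\Pi(x)M_{xyz}\|_2^2,\qquad \mathbb E\|M_{xyz}\Pi'(z)\|_2^2,\qquad \mathbb E\|\Pi(x)M_{xyz}\Pi'(z)\|_2^2$$

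all tend to $p$. These are the expectations in $\Omega_{3m}$ of two projections separated by $m$ sites, and of their product. By (3), $p=p^2$, so $p=1$.

Finally, $\|\rho_L\|\le\mathbb E\|\sigma(\xi)\|=1/r$, which gives $S\ge\ln r$. ∎

Choose measurable isometries $u(\xi):\mathbb C^r\to\mathcal L$ with $uu^\dagger=r\sigma$. By (4), $\sigma(\xi)=A_{\xi_1}\sigma(T\xi)A_{\xi_1}^\dagger$. Hence $A_{\xi_1}u(T\xi)=u(\xi)g(\xi)$ for some $g(\xi)\in U(r)$. Iterating gives, almost surely,

$$A_{\xi_1\cdots\xi_n}u(T^n\xi)=u(\xi)g_n(\xi),\qquad g_n(\xi)=g(\xi)g(T\xi)\cdots g(T^{n-1}\xi).\tag{8}$$

Let $\mathbb E_{n,l}$ denote expectation over $\xi=wzwy$. Here $w,z,y$ are independent and uniform, $|w|=l$, $|z|=n-l$, and $y$ is infinite. This is the fair-bit law conditioned on an event of probability $2^{-l}$. Under it, the first $n$ bits are uniform, and so is $T^n\xi=wy$.

**Lemma 5.** *We have*

$$\lim_{l\to\infty}\limsup_{n\to\infty}\ \mathbb E_{n,l}\Big|\,2^n|\psi_n(wz)|^2-|\mathrm{Tr}\,g_n(\xi)|^2\Big|=0.$$

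*Proof.* Let $X$ be a trace-class operator on $\mathcal L$ with range in the support of $\rho_L$. We claim that

$$\mathbb E_z|\mathrm{Tr}(XA_z)|^2\le\|X\|_1^2,\qquad \lim_{|z|\to\infty}\mathbb E_z|\mathrm{Tr}(XA_z)|^2=\|X\Lambda\|_2^2.\tag{9}$$

The inequality follows from $\mathbb E_zA_z^\dagger A_z=I$ and the singular value decomposition of $X$.

For the limit, first take $X=\Lambda\Gamma$ with $\Gamma$ Hilbert–Schmidt. Then $\mathrm{Tr}(XA_z)=\mathrm{Tr}(\Gamma M_z)$. By (3), $\mathbb E_z|M_z\rangle\langle M_z|\to\rho_L\otimes\rho_R$, so the second moment tends to $\|\Lambda\Gamma\Lambda\|_2^2$. Such operators $X$ are dense in trace norm among those allowed, and the inequality extends the limit to all of them.

Apply (9) to $X=r\sigma(wy)A_w-\Lambda\Gamma_w$. The range condition holds almost surely because $\mathbb E\sigma=\rho_L$. With $F=r\,\mathrm{Tr}(\sigma(wy)A_{wz})$, we have

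$$\mathrm{Tr}(XA_z)=F-2^{n/2}\phi_n(wz),$$

$$X\Lambda=(r\sigma(wy)-I)M_w+(M_w-\Lambda\Gamma_w\Lambda).$$

Since $r\sigma(wy)$ is a projection,

$$\|(I-r\sigma(wy))M_w\|_2^2\le\|\sigma(w)-\sigma(wy)\|_1.$$

Lemmas 3 and 4 thus give $\mathbb E\|X\Lambda\|_2^2\to0$ as $l\to\infty$. By dominated convergence in (9), $F-2^{n/2}\phi_n(wz)$ tends to zero in $L^2$ as first $n\to\infty$ and then $l\to\infty$.

By (8), $F=\mathrm{Tr}\big(u(T^n\xi)^\dagger u(\xi)g_n(\xi)\big)$. Therefore

$$|F-\mathrm{Tr}\,g_n(\xi)|\le\sqrt r\,\|u(T^n\xi)-u(\xi)\|_2.$$

Let $u_l$ be the conditional expectation of $u$ given the first $l$ bits. It takes the same value at $\xi$ and $T^n\xi$. Also, $\mathbb E_{n,l}f\to\mathbb Ef$ as $n\to\infty$ for every bounded measurable $f$. Indeed, this holds for functions of finitely many bits, and the conditioned law has density at most $2^l$. Consequently,

$$\limsup_n\mathbb E_{n,l}\|u(T^n\xi)-u(\xi)\|_2^2\le4\,\mathbb E\|u-u_l\|_2^2,$$

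which tends to zero as $l\to\infty$.

Together with Lemma 3, this shows that $2^{n/2}\psi_n(wz)$ and $\mathrm{Tr}\,g_n(\xi)$ become close in $L^2$, up to a global phase. Their $L^2$ norms are at most 1 and $r$. Cauchy–Schwarz completes the proof. ∎

**Lemma 6.** *There are a closed subgroup $G\subseteq U(r)$ and a sequence $n_j\to\infty$ such that every continuous finite-dimensional unitary representation $\pi$ of $U(r)$ satisfies*

$$\lim_{l\to\infty}\lim_{j\to\infty}\mathbb E_{n_j,l}\,\mathrm{Tr}\,\pi(g_{n_j})=\int_G\mathrm{Tr}\,\pi(U)\,dU.$$

*Proof.* On square-integrable functions with values in the space of $\pi$, define the isometry

$$(\mathcal Kf)(\xi)=\pi(g(\xi))f(T\xi).$$

Let $J_l$ be the finite-rank projection onto functions of the first $l$ bits. Evaluating a trace in the basis of normalized cylinder indicators gives

$$\mathbb E_{n,l}\,\mathrm{Tr}\,\pi(g_n)=\mathrm{Tr}(J_l\mathcal K^n).$$

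By the Wold decomposition, $\mathcal W_\pi=\bigcap_n\mathrm{ran}\,\mathcal K^n$ reduces $\mathcal K$. The restriction to $\mathcal W_\pi$ is unitary, and $\mathcal K^n\to0$ weakly on its complement.

A function $f$ lies in $\mathcal W_\pi$ exactly when, for every $n$, $\pi(g_n)^{-1}f$ depends only on $T^n\xi$. For $f,f'\in\mathcal W_\pi$, the inner product $\langle f(\xi),f'(\xi)\rangle$ is therefore tail measurable. By the zero–one law it is almost surely constant. Thus an orthonormal family in $\mathcal W_\pi$ is pointwise orthonormal, and $\dim\mathcal W_\pi\le\dim\pi$.

There are countably many irreducible $\pi$. By recurrence in a countable product of compact groups, choose $n_j\to\infty$ such that $\mathcal K^{n_j}\to I$ on every $\mathcal W_\pi$. The iterated limit in the lemma is then $\dim\mathcal W_\pi$.

It remains to identify these dimensions. The spaces $\mathcal W_\pi$ are compatible with pointwise tensor products, conjugation and intertwiners. Fix orthonormal bases of $\mathcal W_\pi$ for the irreducible $\pi$. Pointwise orthonormality and the decompositions of products and conjugates of basis functions amount to countably many almost-sure identities. Choose a point $\xi^*$ at which all of them hold.

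The functions $U\mapsto\langle v,\pi(U)f(\xi^*)\rangle$, with $\pi$ irreducible and $f\in\mathcal W_\pi$, then span a unital algebra $\mathcal A$ that is closed under conjugation. Let $G$ be the subgroup fixing all the vectors $f(\xi^*)$. The functions in $\mathcal A$ are constant on the cosets $UG$ and separate them. By Stone–Weierstrass, $\mathcal A$ is dense in $C(U(r)/G)$.

Suppose a $G$-fixed vector $v$ of an irreducible $\pi$ is orthogonal to every $f(\xi^*)$ with $f\in\mathcal W_\pi$. The function $\langle v,\pi(U)v\rangle$ belongs to $C(U(r)/G)$, and it is orthogonal to $\mathcal A$ by Schur orthogonality. Hence $v=0$. So $\dim\mathcal W_\pi$ is the dimension of the $G$-fixed subspace, which is $\int_G\mathrm{Tr}\,\pi$. ∎

We can now finish the proof of Theorem 2. Since $|\mathrm{Tr}\,g_n|\le r$, Lemma 5 gives $\Pr(Y_{\psi_n}>r^2+s)\to0$ for every $s>0$.

Apply Lemma 6 to $\pi(U)=U^{\otimes k}\otimes\bar U^{\otimes k}$. In the iterated limit, all moments of $|\mathrm{Tr}\,g_{n_j}|^2$ converge to those of $|\mathrm{Tr}\,U|^2$ on $G$. These variables lie in $[0,r^2]$, so their laws converge. By Lemma 5, $Y_{\psi_{n_j}}$ has the same limit.

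That limit is not concentrated at zero, because $|\mathrm{Tr}\,U|^2$ is positive near the identity. Hence the two cases are exclusive. ∎

### B.5 Proof of Theorem 3

We use two further results.

- **Guralnick–Tiep** [14, Theorem 1.4]. Let $m\ge5$. If a closed subgroup $G\subseteq U(m)$ does not contain $SU(m)$, then the integer $\int_G|\mathrm{Tr}\,U|^8dU$ exceeds 24. This is their theorem applied to the Zariski closure of $G$.
- **Courteaut–Johansson–Lambert** [13, Theorem 1.1]. For Haar-random $U\in U(r)$ with $r\ge66$, the density of $\mathrm{Tr}\,U$ is within $19r^{1/4}\sqrt{\ln r}/(r+1)!$ of the standard complex Gaussian density in $L^1$.

**Lower bound.** Case 1 of Theorem 2 gives distance tending to 1. In case 2, $\limsup_n d(\psi_n)\ge d(Y)$, where $Y=|\mathrm{Tr}\,U|^2$ for a closed group $G\subseteq U(m)$ with $m\le r$.

If $m\le4$, then $Y\le16$, so $d(Y)\ge e^{-16}$. If $m\ge5$ and $G\not\supseteq SU(m)$, then

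$$25\le\mathbb EY^4=\int_0^{m^2}4y^3\Pr(Y>y)\,dy\le24+m^8d(Y),$$

so $d(Y)\ge r^{-8}$. Both bounds exceed the one claimed.

Otherwise $G\supseteq SU(m)$, and $Y$ has the same law as for $U(m)$. Put $j=m+1$. By Schur–Weyl duality, $\mathbb EY^j$ is the sum of the squared dimensions of the irreducible representations of the symmetric group on $j$ letters with at most $m$ rows. Only the sign representation is missing, so $\mathbb EY^j=j!-1$. For any $a>0$,

$$1=\int_0^\infty jy^{j-1}\big(e^{-y}-\Pr(Y>y)\big)dy\le a^jd(Y)+e^{-a/2}2^jj!.$$

For $a=2j\ln4j$, the last term is at most $1/2$. Thus $d(Y)\ge\frac12(2j\ln4j)^{-j}$. Since $j\le k$, the lower bound follows.

**Upper bound.** Choose $A_0,A_1$ generating a dense subgroup of $SU(r)$, and put $\psi_n(x)\propto\mathrm{Tr}A_x$.

The Kawada–Itô theorem [24] says that a random walk on a compact group converges to Haar measure if its steps generate a dense subgroup and do not lie in a coset of a proper closed normal subgroup. Proper closed normal subgroups of $SU(r)$ are central, and $A_0,A_1$ do not commute. So $A_x$ converges in law to a Haar-random element of $SU(r)$.

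In particular, the covariance matrix of the entries of $A_x$ tends to $I/r$. The products of any sufficiently large fixed length therefore span all $r\times r$ matrices. Such a matrix product state is the unique, uniformly gapped ground state of a translation-invariant finite-range parent Hamiltonian on all large rings [25, 26]. Its transfer channel $X\mapsto\mathbb E_sA_sXA_s^\dagger$ is unital, so the half-chain Schmidt spectrum is flat and the entropy is $\ln r\le S$.

Finally, $\mathbb E|\mathrm{Tr}\,U|^2=1$, so $Y_{\psi_n}$ converges in law to $|\mathrm{Tr}\,U|^2$. This law is the same for $SU(r)$ and $U(r)$. The squared modulus of a standard complex Gaussian is a standard exponential, so the cited $L^1$ estimate gives the upper bound.

Both bounds have logarithm $-(1+o(1))\,r\ln r=-(1+o(1))Se^S$. ∎

## References

[1] Y. Wu, B. Wu, J. B. Wang and X. Yuan, *Quantum phase recognition via quantum kernel methods*, Quantum (2023); arXiv:2111.07553.

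[2] S. Boixo et al., *Characterizing quantum supremacy in near-term devices*, Nat. Phys. 14, 595 (2018).

[3] A. Bouland, B. Fefferman, C. Nirkhe and U. Vazirani, *Quantum supremacy and the complexity of random circuit sampling*, arXiv:1803.04402.

[4] A. M. Dalzell, N. Hunter-Jones and F. G. S. L. Brandão, *Random quantum circuits anti-concentrate in log depth*, arXiv:2011.12277.

[5] G. Lami, J. De Nardis and X. Turkeshi, *Anticoncentration and state design of random tensor networks*, arXiv:2409.13023.

[6] S. Puri, P. S. Tarabunga and P. Sierant, *Random Gaussian augmented matrix product states*, arXiv:2609.25458.

[7] Y. Y. Atas and E. Bogomolny, *Multifractality of eigenfunctions in spin chains*, Phys. Rev. E 86, 021104 (2012).

[8] H. Maassen and B. Kümmerer, *Purification of quantum trajectories*, IMS Lecture Notes Monogr. Ser. 48 (2006).

[9] T. Benoist, M. Fraas, Y. Pautrat and C. Pellegrini, *Invariant measure for quantum trajectories*, Probab. Theory Relat. Fields 174 (2019).

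[10] T. B. Wahl, D. Pérez-García and J. I. Cirac, *Matrix product states with long-range localizable entanglement*, Phys. Rev. A 86, 062314 (2012).

[11] M. B. Hastings, *Entropy and entanglement in quantum ground states*, Phys. Rev. B 76, 035114 (2007).

[12] K. Johansson, *On random matrices from the compact classical groups*, Ann. of Math. 145 (1997).

[13] K. Courteaut, K. Johansson and G. Lambert, *From Berry–Esseen to super-exponential*, arXiv:2204.03282.

[14] R. M. Guralnick and P. H. Tiep, *Decompositions of small tensor powers and Larsen's conjecture*, Represent. Theory 9 (2005); arXiv:math/0502080.

[15] A. Kitaev, A. Shen and M. Vyalyi, *Classical and Quantum Computation*, AMS (2002).

[16] D. E. Knuth and A. C. Yao, *The complexity of nonuniform random number generation*, in Algorithms and Complexity, Academic Press (1976).

[17] C. D. Savage and M. Visontai, *The s-Eulerian polynomials have only real roots*, Trans. Amer. Math. Soc. 367 (2015).

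[18] B. Nachtergaele and R. Sims, *Locality estimates for quantum spin systems*, arXiv:0712.3318.

[19] M. B. Hastings, *An area law for one-dimensional quantum systems*, J. Stat. Mech. P08024 (2007).

[20] F. G. S. L. Brandão and M. Horodecki, *Exponential decay of correlations implies area law*, Commun. Math. Phys. 333 (2015); arXiv:1206.2947.

[21] H. Tasaki, *The Lieb–Schultz–Mattis theorem: a topological point of view*, arXiv:2202.06243.

[22] T. Matsui, *Boundedness of entanglement entropy and split property of quantum spin chains*, Rev. Math. Phys. 25 (2013).

[23] R. J. Zimmer, *Extensions of ergodic group actions*, Illinois J. Math. 20 (1976).

[24] Y. Kawada and K. Itô, *On the probability distribution on a compact group. I*, Proc. Phys.-Math. Soc. Japan 22 (1940).

[25] M. Fannes, B. Nachtergaele and R. F. Werner, *Finitely correlated states on quantum spin chains*, Commun. Math. Phys. 144 (1992).

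[26] J. I. Cirac, D. Pérez-García, N. Schuch and F. Verstraete, *Matrix product states and projected entangled pair states: concepts, symmetries, theorems*, Rev. Mod. Phys. 93, 045003 (2021).
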